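# Global Linear Convergence of a Gauss-Newton Method for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furmston and Lever showed that their second Gauss-Newton method for policy search converges linearly, for any step size in $(0,2)$, when it starts near a maximum with a negative-definite Hessian. We prove a global version of this theorem for finite Markov decision processes and Gibbs policies with arbitrary features. For almost every reward function, the method converges linearly to a stationary policy from every initial point. This holds even when the parameters diverge, the preconditioner degenerates and some states cease to be visited. It holds for the unmodified method below an explicit step size, and throughout $(0,2)$ once long steps are clipped. No assumption is made on exploration or approximation error, and no regularization is used. The proof rests on a gradient inequality in the Fisher metric, valid for almost every reward and every definable policy class. The same convergence guarantee follows for natural gradient ascent and the EM-algorithm.

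## 1 Introduction

Large Markov decision processes (MDPs) are often approached by restricting the controller to a parametric family and improving its parameters iteratively. The plain gradient is a slow direction for this purpose: with a softmax policy and a constant step size, its error can be of order $1/k$ after $k$ iterations (Mei et al., 2020). Common alternatives are natural gradient ascent (Kakade, 2002), the EM-algorithm (Dayan and Hinton, 1997) and the approximate Newton methods of Furmston and Barber (2012) and Furmston and Lever (2015).

The central guarantee for the second Gauss-Newton method is Theorem 10 of Furmston and Lever (2015). It states that a stationary parameter with a negative-definite Hessian attracts nearby iterates at a linear rate, for every step size $\alpha\in(0,2)$. This leaves open what happens from other initial points. It also requires a finite limit, whereas the parameters of a Gibbs policy diverge whenever an action is eliminated. For a tabular Gibbs policy the hypothesis never holds, since a finite stationary point forces all advantages to vanish and the objective to be constant. The later analysis of an approximate Newton method for deterministic policies by Kordabad et al. (2022) is also local.

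More is known about the two related algorithms. For tabular policies, natural gradient ascent converges globally (Agarwal et al., 2021) and linearly (Khodadadian et al., 2021; Liu et al., 2024). Štrupl et al. (2022) prove the same for the tabular EM-algorithm, and Brun and Sun (2026) give explicit iteration bounds. With linear features, Alfano and Rebeschini (2022), Yuan et al. (2023) and Nanda and Chen (2026) obtain geometric decay of the optimality gap down to a floor set by the approximation error. Such bounds do not describe the iterates beneath the floor. Other results use entropy regularization (Chen et al., 2026) or, in bandits, conditions that link the features to the ordering of the rewards (Mei et al., 2023). We know of no earlier result giving linear convergence of any of the three unregularized methods from every initial point with arbitrary features.

Our analysis treats the objective as a linear function of the state-action occupancy, as Müller and Montúfar (2024) do. It is motivated by the fact that generic linear perturbations make semialgebraic optimization problems non-degenerate (Bolte et al., 2011; Drusvyatskiy et al., 2016). Those results do not give the inequality needed here. The Fisher metric is comparable to the Euclidean metric in the square roots of the occupancies, and rewards multiply the *squares* of these coordinates. A perturbation of the reward therefore has no first-order effect in a coordinate that vanishes, which is exactly the case we must handle.

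The paper makes the following contributions.

- In Section 3 we prove that, for almost every reward, there are finitely many stationary occupancies, including those at infinity. The squared natural gradient norm bounds both the squared distance to them and the difference in value (Theorem 1).
- In Section 4 we prove our main result, global linear convergence of the second Gauss-Newton method (Theorem 4). The rate is independent of the initial point, and only $O(\log(1/\varepsilon))$ iterates fail to be $\varepsilon$-stationary. Every local maximum, finite or not, is a point of attraction.
- In Section 5 we obtain global linear convergence for natural gradient ascent with a constant step size and for the EM-algorithm.
- In Section 6 we show that the clipping and the exclusion of some rewards cannot be dropped, and that the limit need not be a local maximum.

The results concern finite MDPs and exact search directions. The rate depends on the MDP and the features, and we do not estimate it.

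## 2 Preliminaries and Background

Section 2.1 fixes the notation for MDPs, and Section 2.2 recalls the algorithms.

### 2.1 Markov Decision Processes

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, an initial distribution $D$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$ and a reward $R(s,a)$. The policy $\pi(a|s;w)$ is positive and continuously differentiable on an open set $\mathcal W\subseteq\mathbb R^n$. Its *occupancy* $p(w)$ is the vector with entries
$$p_\gamma(s,a;w)=\sum_{t\ge1}\gamma^{t-1}\Pr(s_t=s,a_t=a;w)=p_\gamma(s;w)\,\pi(a|s;w).$$
The set of states with $p_\gamma(s;w)=0$ does not depend on $w$, and we delete it. We assume no uniform lower bound on the remaining entries.

We regard $R$ as a vector in $\mathbb R^m$, with $m=|\mathcal S||\mathcal A|$, so that the objective is $U(w)=\langle R,p(w)\rangle$. The value functions are $V(s;w)$ and $Q(s,a;w)$. For a positive reward with smallest and largest entries $R_{\min}$ and $R_{\max}$, put
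$$V_{\max}=\frac{R_{\max}}{1-\gamma},\qquad \vartheta=\frac{R_{\max}}{R_{\min}}-1 .$$

### 2.2 Policy Search Methods

Write $\psi=\nabla_w\log\pi(a|s;w)$. The gradient (Sutton et al., 2000), the Fisher matrix and the Gauss-Newton matrix are
$$\nabla U=\sum_{s,a}p_\gamma Q\,\psi,\qquad G=\sum_{s,a}p_\gamma\,\psi\psi^\top,\qquad \mathcal H_2=\sum_{s,a}p_\gamma Q\,\nabla_w^2\log\pi .$$
Natural gradient ascent follows $G^{-1}\nabla U$, and the second Gauss-Newton method follows
$$d(w)=-\mathcal H_2(w)^{-1}\nabla U(w).$$
The EM-algorithm replaces $w$ by the maximizer over $w'$ of
$$\mathcal Q(w',w)=\sum_{s,a}p_\gamma(s,a;w)\,Q(s,a;w)\log\pi(a|s;w').$$

A *Gibbs policy* has the form $\pi(a|s;w)\propto\exp\big(\phi_0(s,a)+w^\top\phi(s,a)\big)$ with $w\in\mathbb R^n$. These are exactly the parametrizations on $\mathbb R^n$ with constant curvature in the sense of Furmston and Lever (2015, Definition 1), since that condition says that every log-odds has zero Hessian. If $\mathrm{Cov}_s(w)$ is the covariance of $\phi(s,\cdot)$ under the policy, then
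$$G=\sum_sp_\gamma(s)\,\mathrm{Cov}_s,\qquad -\mathcal H_2=\sum_sp_\gamma(s)V(s)\,\mathrm{Cov}_s. \tag{1}$$

Let $\Phi$ be the matrix with one row $(\phi(s,a)-\phi(s,a'))^\top$ for each triple $(s,a,a')$. We assume that $\Phi$ has rank $n$. This loses nothing, as restricting $w$ to the row space leaves the policy class unchanged. For a positive reward, (1) then gives $0\prec-\mathcal H_2\preceq V_{\max}G$.

Call a set $I$ of $n$ rows a *basis* if $\Phi_I$ is invertible, and put
$$\chi=\max_{I\text{ a basis}}\|\Phi\Phi_I^{-1}\|_{\infty\to\infty}\ge1 .$$
This number depends only on the features.

## 3 The Stationary Points of Markov Decision Processes

Section 3.1 defines stationary points in a way that allows the parameters to diverge. Section 3.2 states the gradient inequality, and Section 3.3 converts it into a rate. The policy need not be a Gibbs policy in this section.

### 3.1 Stationary Occupancies

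Let $G^+$ be the pseudo-inverse of $G$. We measure stationarity by the squared natural gradient norm
$$\Delta(w)=\nabla U(w)^\top G(w)^+\nabla U(w).$$

**Definition 1.** A vector $\bar p$ is a *stationary occupancy* if there are $w_j\in\mathcal W$ with $p(w_j)\to\bar p$ and $\Delta(w_j)\to0$. The set of these vectors is $\mathcal C(R)$.

This is a variant of the asymptotic critical points of Kurdyka et al. (2000). It includes $p(w^*)$ for every finite stationary point $w^*$.

**Definition 2.** A policy class is *definable* if $\mathcal W$ and the maps $w\mapsto\pi(a|s;w)$ are definable in an o-minimal expansion of the real field.

By the theorem of Wilkie (1996), every policy built from finitely many arithmetic operations, exponentials and logarithms is definable. Examples are Gibbs policies with arbitrary real features, and softmax networks with sigmoid, tanh or softplus units.

### 3.2 The Gradient Inequality

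Square roots of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

**Theorem 1 (Gradient inequality).** *Fix $\mathcal S,\mathcal A,D,P,\gamma$ and a definable policy class. There is a closed Lebesgue-null set $\mathcal N\subset\mathbb R^m$ such that the following hold for every $R\notin\mathcal N$.*

1. *The set $\mathcal C(R)$ is finite, and its elements have distinct values $\langle R,\bar p\rangle$.*
2. *There are $C,\delta>0$ such that, whenever $\Delta(w)\le\delta$, some $\bar p\in\mathcal C(R)$ satisfies*
$$\big\|\sqrt{p(w)}-\sqrt{\bar p}\big\|^2+\big|U(w)-\langle R,\bar p\rangle\big|\le C\,\Delta(w). \tag{2}$$

The proof is in Appendix A.1. The constants are uniform over $\mathcal W$, although $G(w)$ may be arbitrarily close to singular. A particular reward may lie in $\mathcal N$, but any random perturbation with a density, however small, leaves $\mathcal N$ almost surely.

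### 3.3 From Ascent to Linear Convergence

We pass from (2) to a rate in the manner of Polyak (1963).

**Theorem 2.** *In the setting of Theorem 1, let $R\notin\mathcal N$ and $c>0$. There are $\rho\in(0,1)$ and $K<\infty$ such that every sequence in $\mathcal W$ with*
$$U(w_{k+1})-U(w_k)\ge c\,\Delta(w_k)\qquad\text{for all }k \tag{3}$$
*has the following properties.*

*(i) There is $\bar p\in\mathcal C(R)$ with $\|p(w_k)-\bar p\|=O(\rho^{k/2})$. With $\bar U=\langle R,\bar p\rangle$, for all sufficiently large $k$,*
$$0\le\bar U-U(w_{k+1})\le\rho\,\big(\bar U-U(w_k)\big).$$

*(ii) For every $\varepsilon\in(0,\frac12]$, at most $K\log(1/\varepsilon)$ indices $k$ have $\Delta(w_k)>\varepsilon$.*

The proof is in Appendix A.2. By (i), the policy converges linearly at every state that $\bar p$ visits. Property (ii) is non-asymptotic and uniform in $w_0$. Summing (3) alone would give $O(1/\varepsilon)$ in its place.

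## 4 The Gauss-Newton Method for Gibbs Policies

From now on the policy is a Gibbs policy and the reward is positive. Section 4.1 specifies the update, and Section 4.2 gives its guarantees.

### 4.1 The Update

Let
$$\kappa(r)=\int_0^1(1-\tau)e^{\tau r}\,d\tau=\frac{e^r-1-r}{r^2}.$$
Call a pair of positive numbers $(\alpha,r)$ *admissible* if $\alpha\kappa(r)<1$. Since $\kappa(0)=\frac12$, every $\alpha\in(0,2)$ belongs to an admissible pair. One example is $\alpha=r=1$.

> **Policy search update using the clipped Gauss-Newton method**
> $$w_{k+1}=w_k+\alpha(w_k)\,d(w_k),\qquad \alpha(w)=\min\Big\{\alpha,\ \frac{r}{\|\Phi d(w)\|_\infty}\Big\}. \tag{4}$$

Here $r/0=\infty$. A step is shortened only if it would change some log-odds by more than $r$. The rule uses no unknown quantity and preserves affine invariance. Near a finite stationary point it is inactive, so there (4) is the iteration of Furmston and Lever and has the same local rate.

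### 4.2 Performance Guarantees and Analysis

#### 4.2.1 Uniform Ascent

The inverse of $\mathcal H_2(w)$ is unbounded, but the search direction is bounded. It solves a weighted least squares problem, and such solutions are bounded independently of the weights (Stewart, 1989; Ben-Tal and Teboulle, 1990).

**Theorem 3.** *Let $R$ be any positive reward and let $(\alpha,r)$ be admissible. For every $w\in\mathbb R^n$,*
$$\|\Phi d(w)\|_\infty\le\chi\vartheta,\qquad\text{so that}\qquad \alpha(w)\ge\alpha_{\min}:=\min\{\alpha,\ r/(\chi\vartheta)\}.$$
*Moreover, for $0\le\beta\le\alpha(w)$ and $w'=w+\beta d(w)$,*
$$U(w')-U(w)\ \ge\ \mathcal Q(w',w)-\mathcal Q(w,w)\ \ge\ \frac{\beta\,(1-\alpha\kappa(r))}{V_{\max}}\,\Delta(w). \tag{5}$$

The proof is in Appendix A.3.

#### 4.2.2 Convergence Analysis

Let $\mathcal P$ be the closure of $\{p(w):w\in\mathbb R^n\}$.

**Theorem 4 (Global convergence of the second Gauss-Newton method).** *Fix $\mathcal S,\mathcal A,D,P,\gamma$ and a Gibbs policy. Let $R$ be a positive reward outside the null set $\mathcal N$, and let $(\alpha,r)$ be admissible.*

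1. *From every $w_0\in\mathbb R^n$, the iterates (4) have non-decreasing objective values and satisfy (i) and (ii) of Theorem 2. The constants $\rho$ and $K$ do not depend on $w_0$.*
2. *Every local maximizer $p^*$ of $\langle R,\cdot\rangle$ on $\mathcal P$ is a point of attraction. That is, $p(w_k)\to p^*$ linearly whenever $p(w_0)$ is close enough to $p^*$.*
3. *If $\alpha\le\min\{1,1/(\chi\vartheta)\}$, both statements hold for the unmodified iteration $w_{k+1}=w_k+\alpha d(w_k)$.*

The proof is in Appendix A.4. The step size in part 3 does not depend on the transition kernel, the initial distribution or the discount factor.

#### 4.2.3 Quality of the Limit

The limit is nearly optimal if the features approximate its own relative action values. Nothing is required of them at any other policy.

**Theorem 5.** *In Theorem 4, suppose also that $D(s)>0$ for all $s$, so that the policies converge. Let $\bar V,\bar Q$ be the value functions of the limit, and put*
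$$\bar b_{(s,a,a')}=\frac{\bar Q(s,a)-\bar Q(s,a')}{\bar V(s)},\qquad \varepsilon_\phi=\min_{u\in\mathbb R^n}\|\bar b-\Phi u\|_\infty .$$
*Then the optimal value function $V^*$ of the MDP satisfies*
$$\|V^*-\bar V\|_\infty\le\frac{(1+\chi)\,\varepsilon_\phi}{1-\gamma}\,\|\bar V\|_\infty .$$
*In particular, with tabular features the limit is globally optimal.*

The proof is in Appendix A.5.

## 5 Relation to Existing Policy Search Methods

Furmston and Lever (2015, Section 5) relate their method to natural gradient ascent and to the EM-algorithm, and deduce local linear convergence of the latter. Both relations also yield global statements. The Fisher matrix dominates $-\mathcal H_2/V_{\max}$, and an M-step increases $\mathcal Q$ at least as much as a Gauss-Newton step does.

**Theorem 6.** *For a Gibbs policy and a positive reward $R\notin\mathcal N$, part 1 of Theorem 4 also holds for*

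1. *natural gradient ascent, $w_{k+1}=w_k+\eta\,G(w_k)^{-1}\nabla U(w_k)$, with any constant step size $0<\eta\le1/(\chi V_{\max})$;*
2. *the EM-algorithm.*

The proof is in Appendix A.6.

## 6 Examples

The following examples mark the limits of Theorem 4. Each has one state, $\gamma=0$ and $\phi_0=0$.

### 6.1 The Clipping Cannot Be Dropped

Fix $\alpha\in(0,2)$. Take three actions with features $-1,0,1$ and rewards $0,1,0$. Then
$$d(w)=-\frac{(1+2\cosh w)\sinh w}{2+\cosh w}.$$
The unclipped map $T(w)=w+\alpha d(w)$ is odd, has $T'(0)=1-\alpha$, and satisfies $T(w)<-w$ for all large $w$. Hence there are $0<w'<w''$ with $T(T(w'))<w'$ and $T(T(w''))>w''$, and $d\neq0$ on $[w',w'']$.

These properties persist for all nearby rewards. By the intermediate value theorem, the unclipped method has an orbit of period two for an open set of positive rewards.

### 6.2 Some Rewards Must Be Excluded

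Take four actions with features $0,1,2,3$ and rewards $3,7,1,5$. Then
$$U(w)=4+\frac{(e^w-1)^3}{1+e^w+e^{2w}+e^{3w}},$$
so $d(w)=c_0w^2+O(w^3)$ with $c_0>0$. From a small negative $w_0$ we get $w_k\sim-1/(\alpha c_0k)$. The gap $4-U(w_k)$ is therefore of order $k^{-3}$.

### 6.3 The Limit Need Not Be a Local Maximum

Take actions $0,1,2,3$ with features $(0,0)$, $(-1,0)$, $(0,-1)$, $(-2,1)$, and any rewards $0<R_1<R_2<R_0<R_3$. Write $w=(x,y)$, and consider the region $y\ge L$, $x-y\ge L$.

In this region the basis formed by the action pairs $\{0,1\}$ and $\{0,2\}$ carries all but $O(e^{-L})$ of the weight in Lemma 6 below. Thus
$$d(w)=\frac{(R_0-R_1,\ R_0-R_2)}{R_0}+O(e^{-L}).$$
For large $L$, both $y$ and $x-y$ grow by at least a fixed amount at each step, and the policy converges to action $0$.

The policies at $w=(2\tau,3\tau)$ also converge to action $0$ as $\tau\to\infty$, and their value eventually exceeds $R_0$. So the limit fails to be a local maximum for open sets of rewards and initial points.

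## 7 Conclusions

For Gibbs policies and almost every reward, linear convergence of the second Gauss-Newton method needs neither a good initial point nor a finite, non-degenerate limit. The same is true of natural gradient ascent and the EM-algorithm. Two questions remain. One is to bound $\rho$ under a given random perturbation of the reward. The other is to find practical updates satisfying (3) for neural policies, to which Theorems 1 and 2 already apply.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Sets and maps described by first-order formulas in definable objects are definable. This covers closures, limits, derivatives and orthogonal projections. We use four further standard facts (van den Dries, 1998). A *box* is always open and non-empty.

- **(D1)** A definable function on $(0,t_0)$ is, near $0$, continuously differentiable and either constant or strictly monotone. It therefore has a limit in $[-\infty,\infty]$ at $0$.
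- **(D2)** A definable family of non-empty sets has a definable selection.
- **(D3)** A definable subset of $\mathbb R^q$ either contains a box or has Lebesgue-null closure. An infinite definable set contains an injective definable curve.
- **(D4)** A definable map on a box $Z$ is $C^1$ on a smaller box. A definable map on $(0,t_0)\times Z$ is $C^1$ on $(0,t_1)\times Z'$ for some $t_1>0$ and some box $Z'\subseteq Z$.

Fact (D4) follows from $C^1$ cell decomposition, by taking the lowest band above an open cell of $Z$. To *shrink* means to pass to a smaller box and a smaller $t_0$. All limits and order symbols below refer to $t\downarrow0$ with the other variables fixed.

The first lemma is a known tool from stratification theory (Loi, 1998). We include its proof.

**Lemma 1.** *Let $h:(0,t_0)\times Z\to\mathbb R^l$ be definable, and suppose that $h(t,z)\to h_0(z)\in\mathbb R^l$ for every $z$. After shrinking, $h$ and $h_0$ are $C^1$ and $\partial_{z_j}h(t,z)\to\partial_{z_j}h_0(z)$ for all $z$ and $j$.*

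*Proof.* By (D4) we may take both maps to be $C^1$. Subtracting $h_0$ and treating one component and one index $j$ at a time, assume that $l=1$ and $h_0=0$. By (D1), $\ell(z)=\lim\partial_{z_j}h(t,z)$ exists in $[-\infty,\infty]$.

Suppose that $\{\ell>0\}$ has positive measure. Then, for some integer $i>1/t_0$, so does the definable set
$$\{z:\ \partial_{z_j}h(t,z)\ge1/i\ \text{ for all }t<1/i\}.$$
By (D3) this set contains a segment of some length $\sigma>0$ parallel to the $j$th axis. The values of $h(t,\cdot)$ at its ends differ by at least $\sigma/i$ for all small $t$, although both tend to zero. This is a contradiction.

The same argument applies to $\{\ell<0\}$. Thus $\{\ell\ne0\}$ has null closure by (D3), and a smaller box avoids it. ∎

We now pass to square-root coordinates. Put
$$y(w)=\sqrt{p(w)},\qquad f_R(y)=\sum_{i=1}^mR_iy_i^2,$$
so that $U(w)=f_R(y(w))$. The map $y$ is bounded, $C^1$ and definable. Let $J(w)$ be its Jacobian, and let $g(w,R)$ be the orthogonal projection of $\nabla f_R(y(w))$ onto the range of $J(w)$.

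If $w$ is a $C^1$ function of some variables and $\partial$ is a partial derivative in one of them, then $\partial y$ lies in that range. Hence
$$\langle\nabla f_R(y),\partial y\rangle=\langle g,\partial y\rangle. \tag{6}$$

Let $Y(R)$ be the set of limits of sequences $y(w_j)$ with $g(w_j,R)\to0$. These sets form a definable family of subsets of $[0,\infty)^m$.

**Lemma 2.** *Let $z\mapsto(R(z),\bar y(z))$ be definable on a box, with $\bar y(z)\in Y(R(z))$. After shrinking, $\bar y$ is $C^1$ and $\langle\nabla f_R(\bar y),\partial_{z_j}\bar y\rangle=0$ for all $j$. In particular, when $z=R$, the function $v(R)=f_R(\bar y(R))$ satisfies*
$$\partial_{R_j}v=\bar y_j^2. \tag{7}$$

*Proof.* By (D2), choose $w(t,z)$ definably with
$$\|y(w(t,z))-\bar y(z)\|+\|g(w(t,z),R(z))\|<t.$$
After shrinking, $w$ is $C^1$ and, by Lemma 1, $\partial_{z_j}y(w(t,z))\to\partial_{z_j}\bar y(z)$. Letting $t\downarrow0$ in (6) gives the first claim. The chain rule then gives (7). ∎

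**Lemma 3.** *Let $\mathcal N_1$ be the set of $R$ for which $f_R$ is not injective on $Y(R)$. Then $\mathcal N_1$ has null closure, and $Y(R)$ is finite for $R\notin\mathcal N_1$.*

*Proof.* Suppose that $\mathcal N_1$ contains a box. On it, select two distinct points of $Y(R)$ with the same value $v(R)$. Apply (7) to each selection in turn. On a smaller box the two points have the same squared coordinates. Being non-negative, they coincide, which is a contradiction. The first claim now follows from (D3).

If $Y(R)$ is infinite, it contains an injective definable curve. Lemma 2, with $R$ held constant, shows that $f_R$ is constant on an arc of this curve. Thus $R\in\mathcal N_1$. ∎

The next two proofs use a common normalization. Suppose that along a definable curve $w(\varepsilon)$ we have $y\ne\bar y$ and $y\to\bar y$ as $\varepsilon\downarrow0$. By (D1), $\|y-\bar y\|$ is continuous and strictly increasing for small $\varepsilon$, so we may use $t=\|y-\bar y\|$ as the parameter. By (D1) and l'Hôpital's rule, there is then a unit vector $e$ with
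$$(y-\bar y)/t\to e,\qquad \partial_ty\to e. \tag{8}$$

The following lemma is the main step.

**Lemma 4.** *Let $\mathcal N_2$ be the set of $R$ for which some $\bar y\in Y(R)$ has this property: for every $\varepsilon>0$ there is $w$ with*
$$0<\|y(w)-\bar y\|<\varepsilon,\qquad \|g(w,R)\|<\varepsilon\,\|y(w)-\bar y\|.$$
*Then $\mathcal N_2$ has null closure.*

*Proof.* The set is definable, so by (D3) it suffices to show that it contains no box. Suppose that it does. On this box, select $\bar y(R)$ and $w(\varepsilon,R)$ definably, and reparametrize each curve by $t=\|y-\bar y\|$.

The reparametrization is definable and is valid for $t<t_0(R)$, where $t_0(R)>0$ can be chosen definably. By (D4), we may shrink so that $t_0$ is constant and $w(t,R)$ is $C^1$. Writing $y=y(w(t,R))$ and $g=g(w(t,R),R)$, we have
$$\|y-\bar y\|=t,\qquad \|g\|=o(t).$$

Write $\partial_j$ for $\partial/\partial R_j$. Shrink so that (7) holds and each $\bar y_j$ is either positive throughout the box or identically zero. By (8), Lemma 1 applies to $(y-\bar y)/t$, and after shrinking it gives
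$$\partial_jy=\partial_j\bar y+O(t). \tag{9}$$

Let $F(t,R)=f_R(y)-v(R)$. Then $F\to0$, and $\partial_tF=\langle g,\partial_ty\rangle=o(t)$ by (6) and (8). Hence $F=o(t^2)$. Applying Lemma 1 to $F/t^2$ and shrinking once more gives $\partial_jF=o(t^2)$.

On the other hand, (6) and (7) give
$$\partial_jF=y_j^2+\langle g,\partial_jy\rangle-\bar y_j^2 .$$
Combining this with (9) and $\|g\|=o(t)$, we obtain
$$y_j^2-\bar y_j^2=-\langle g,\partial_j\bar y\rangle+o(t^2). \tag{10}$$

*Case $\bar y_j>0$.* The right side of (10) is $o(t)$. Dividing by $y_j+\bar y_j$ gives $y_j-\bar y_j=o(t)$.

*Case $\bar y_j\equiv0$.* By (7) the function $v$ is $C^2$, so its Hessian is symmetric. Thus, for every $i$,
$$\partial_j(\bar y_i^2)=\partial_j\partial_iv=\partial_i(\bar y_j^2)=0.$$
Each $\bar y_i$ is positive or identically zero, so $\partial_j\bar y=0$. Now (10) reads $y_j^2=o(t^2)$, and again $y_j-\bar y_j=o(t)$.

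Together the two cases give $\|y-\bar y\|=o(t)$, which contradicts $\|y-\bar y\|=t$. ∎

The last lemma is a form of the classical Bochnak–Łojasiewicz inequality.

**Lemma 5.** *For every $R$ and $\bar y\in Y(R)$ there is $\varepsilon>0$ such that*
$$|f_R(y(w))-f_R(\bar y)|\le2\,\|g(w,R)\|\,\|y(w)-\bar y\|$$
*whenever $\|y(w)-\bar y\|+\|g(w,R)\|<\varepsilon$.*

*Proof.* Otherwise (D2) gives a definable curve on which the inequality fails while $y\to\bar y$ and $g\to0$. Failure implies $y\neq\bar y$, so we may parametrize by $t=\|y-\bar y\|$. For small $t$, (D1) shows that $\|g\|$ is non-decreasing in $t$, and (8) shows that $\|\partial_ty\|\le2$. Integrating (6) from $0$ to $t$ gives $|f_R(y)-f_R(\bar y)|\le2t\|g\|$, a contradiction. ∎

*Proof of Theorem 1.* We first compare $g$ with $\Delta$. We have $\nabla\log p_\gamma(s,a)=\nabla\log p_\gamma(s)+\psi$, and $\psi$ has mean zero in each state. So for every $u\in\mathbb R^n$,
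$$4\|Ju\|^2=\sum_sp_\gamma(s)\big(u^\top\nabla\log p_\gamma(s)\big)^2+u^\top Gu\ \ge\ u^\top Gu .$$
The gradient lies in the span of the vectors $\psi$, which is the range of $G$. Choosing $u$ with $g=Ju$, we get
$$\|g\|^2=u^\top\nabla U\le\sqrt{\Delta}\,\sqrt{u^\top Gu}\le2\sqrt\Delta\,\|g\|.$$
Hence $\|g\|^2\le4\Delta$, and $\sqrt{\bar p}\in Y(R)$ for every $\bar p\in\mathcal C(R)$.

Let $\mathcal N$ be the closure of $\mathcal N_1\cup\mathcal N_2$, and let $R\notin\mathcal N$. Part 1 follows from Lemma 3.

Since $Y(R)$ is finite, Lemmas 4 and 5 give one $\varepsilon>0$ with the following property. If $\bar y\in Y(R)$ and $\|y(w)-\bar y\|+\|g\|<\varepsilon$, then
$$\|y(w)-\bar y\|\le\|g\|/\varepsilon,\qquad |U(w)-f_R(\bar y)|\le2\|g\|^2/\varepsilon .$$
For small enough $\delta$, every $w$ with $\Delta(w)\le\delta$ meets this hypothesis with $\bar y=\sqrt{\bar p}$ for some $\bar p\in\mathcal C(R)$. Indeed, a sequence of counterexamples with $\Delta\to0$ would have a subsequence of convergent occupancies, whose limit lies in $\mathcal C(R)$ by definition. This proves (2) with $C=4/\varepsilon^2+8/\varepsilon$. ∎

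### A.2 Proof of Theorem 2

We may assume that $C\ge2c$ and $\delta\le1$. Put $\rho=1-c/C$, $U_k=U(w_k)$ and $\Delta_k=\Delta(w_k)$.

(i) The objective is bounded, so (3) implies that $U_k$ increases to a limit $\bar U$ and that $\Delta_k\to0$. For large $k$, (2) holds with some $\bar p_k\in\mathcal C(R)$, and $\langle R,\bar p_k\rangle\to\bar U$. The stationary occupancies are finite in number and have distinct values. Hence $\bar p_k$ is eventually a fixed $\bar p$, with value $\bar U$. From then on,
$$\big\|\sqrt{p(w_k)}-\sqrt{\bar p}\big\|^2+(\bar U-U_k)\le C\Delta_k\le\frac Cc\,(U_{k+1}-U_k).$$
This gives $\bar U-U_{k+1}\le\rho(\bar U-U_k)$. The right side of the display is therefore $O(\rho^k)$. As occupancies are bounded, $\|p(w_k)-\bar p\|=O(\rho^{k/2})$.

(ii) By (3), at most $(\sup U-\inf U)/(c\delta)$ indices have $\Delta_k>\delta$. For $\sigma\le\delta$, consider the indices with $\sigma/2<\Delta_k\le\sigma$. By (2), their values $U_k$ lie in $|\mathcal C(R)|$ intervals of length $2C\sigma$. By (3), any two of these values differ by more than $c\sigma/2$. There are therefore at most $|\mathcal C(R)|(1+4C/c)$ such indices. Now sum over the at most $1+\log_2(1/\varepsilon)$ values $\sigma=2^{-j}\delta$, $j\ge0$, that exceed $\varepsilon$. ∎

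### A.3 Proof of Theorem 3

We use the following classical identity (see Ben-Tal and Teboulle, 1990).

**Lemma 6.** *For every positive diagonal matrix $\Omega$ and every vector $b$,*
$$(\Phi^\top\Omega\Phi)^{-1}\Phi^\top\Omega b=\sum_{I\text{ a basis}}\theta_I\,\Phi_I^{-1}b_I,$$
*where $\theta_I\propto\det(\Phi_I)^2\det\Omega_I$ and $\sum_I\theta_I=1$. Hence the projection $\Pi_\Omega=\Phi(\Phi^\top\Omega\Phi)^{-1}\Phi^\top\Omega$ satisfies $\|\Pi_\Omega\|_{\infty\to\infty}\le\chi$.*

*Proof.* Let $\Phi^{(i)}$ be $\Phi$ with its $i$th column replaced by $b$. By Cramer's rule, the $i$th coordinate of the left side is $\det(\Phi^\top\Omega\Phi^{(i)})/\det(\Phi^\top\Omega\Phi)$. Expand both determinants by the Cauchy–Binet formula, and use $\det\Phi^{(i)}_I=\det(\Phi_I)\,(\Phi_I^{-1}b_I)_i$ for each basis $I$. ∎

*The bound on the direction.* A covariance is half the expected product of the differences between two independent copies. Thus $-\mathcal H_2=\Phi^\top\Omega\Phi$ and $\nabla U=\Phi^\top\Omega b$, where
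$$\Omega_{(s,a,a')}=\tfrac12\,p_\gamma(s)V(s)\,\pi(a|s)\pi(a'|s),\qquad b_{(s,a,a')}=\frac{Q(s,a)-Q(s,a')}{V(s)}. \tag{11}$$
All values $Q$ and $V$ lie between $R_{\min}/(1-\gamma)$ and $V_{\max}$, so $\|b\|_\infty\le\vartheta$. Since $\Phi d=\Pi_\Omega b$, Lemma 6 gives $\|\Phi d\|_\infty\le\chi\vartheta$.

*The first inequality in (5).* This is the usual EM bound, and it holds for every $w'$. Let $L_t=\prod_{\tau\le t}\pi(a_\tau|s_\tau;w')/\pi(a_\tau|s_\tau;w)$. Since $L_t-1\ge\log L_t$ and $R>0$,
$$U(w')-U(w)=\sum_{t\ge1}\gamma^{t-1}\mathbb E_w\big[R(s_t,a_t)(L_t-1)\big]\ge\sum_{t\ge1}\gamma^{t-1}\mathbb E_w\big[R(s_t,a_t)\log L_t\big].$$
Exchanging the absolutely convergent sums over $t$ and $\tau$ shows that the last expression is $\mathcal Q(w',w)-\mathcal Q(w,w)$.

*The second inequality in (5).* We control the log-partition function as in Bach (2010). For $u\in\mathbb R^n$, Taylor's formula gives
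$$\log\frac{\pi(a|s;w+u)}{\pi(a|s;w)}=u^\top\psi-\int_0^1(1-\tau)\,u^\top\mathrm{Cov}_s(w+\tau u)\,u\,d\tau .$$
Suppose that $\|\Phi u\|_\infty\le r$. Then $\pi(a|s;w+\tau u)\le e^{\tau r}\pi(a|s;w)$. A variance is the least mean squared deviation from a constant, so $\mathrm{Cov}_s(w+\tau u)\preceq e^{\tau r}\mathrm{Cov}_s(w)$. Multiplying by $p_\gamma Q$, summing and using (1), we obtain
$$\mathcal Q(w+u,w)-\mathcal Q(w,w)\ge u^\top\nabla U-\kappa(r)\,u^\top(-\mathcal H_2)u. \tag{12}$$
For $u=\beta d$ the right side equals $\beta(1-\beta\kappa(r))\,\nabla U^\top(-\mathcal H_2)^{-1}\nabla U$. Now use $\beta\le\alpha$ and $-\mathcal H_2\preceq V_{\max}G$. ∎

### A.4 Proof of Theorem 4

*Part 1.* Gibbs policies are definable. By Theorem 3, the iterates satisfy (3) with $c=\alpha_{\min}(1-\alpha\kappa(r))/V_{\max}$. Apply Theorem 2.

*Part 2.* Let $p^*$ maximize $\langle R,\cdot\rangle$ over the points of $\mathcal P$ within distance $3\sigma$ of it, and put $U^*=\langle R,p^*\rangle$.

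We first show that $p^*$ is stationary. A step $\beta d(w)$ changes each log-probability by at most $\beta\chi\vartheta$. The occupancy is uniformly continuous on the compact set of all Markov policies. Hence there is $\beta\in(0,\alpha_{\min}]$ with $\|p(w+\beta d(w))-p(w)\|\le\sigma$ for all $w$.

Take $w_j$ with $p(w_j)\to p^*$. Then $U(w_j)\to U^*$, while $U(w_j+\beta d(w_j))\le U^*$ for large $j$. By (5), $\Delta(w_j)\to0$. So every local maximizer belongs to $\mathcal C(R)$.

Now decrease $\sigma$ so that no other element of $\mathcal C(R)$ lies within $3\sigma$ of $p^*$. Consider the compact shell
$$\{p\in\mathcal P:\ \sigma\le\|p-p^*\|\le2\sigma\}.$$
A point of the shell with value $U^*$ would be a local maximizer, and hence stationary. There is no such point, so the value on the shell is at most $U^*-\zeta$ for some $\zeta>0$.

Suppose that $\|p(w_0)-p^*\|<\sigma$ and $U(w_0)>U^*-\zeta$. By (5), $U\ge U(w_0)$ along the whole polygonal path through the iterates. The occupancies along this path therefore never reach the shell. The limit given by part 1 is a stationary occupancy within $\sigma$ of $p^*$, so it equals $p^*$.

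*Part 3.* Take $r=1$. The pair $(\alpha,1)$ is admissible because $\kappa(1)=e-2<1$, and Theorem 3 gives $\alpha(w)=\alpha$ for all $w$. ∎

### A.5 Proof of Theorem 5

Since $p_\gamma(s;w_k)\ge D(s)>0$, convergence of the occupancies implies that the policies converge to some $\bar\pi$. The vectors $b$ in (11) then converge to $\bar b$. Each $\Pi_\Omega$ fixes the range of $\Phi$ and has norm at most $\chi$, so
$$\limsup_{k\to\infty}\|\Phi d(w_k)-\bar b\|_\infty\le(1+\chi)\varepsilon_\phi .$$

Suppose that $\bar\pi(a'|s)>0$ and $\bar b_{(s,a,a')}>(1+\chi)\varepsilon_\phi$. Since $\alpha(w_k)\ge\alpha_{\min}$, the log-odds of $a$ against $a'$ eventually grow by at least a fixed amount at each step. This contradicts $\bar\pi(a'|s)>0$.

Averaging over $a'\sim\bar\pi(\cdot|s)$ therefore gives, for all $s$ and $a$,
$$\bar Q(s,a)-\bar V(s)\le(1+\chi)\varepsilon_\phi\,\bar V(s).$$
The Bellman optimality residual of $\bar V$ is thus at most $(1+\chi)\varepsilon_\phi\|\bar V\|_\infty$. The bound follows because the Bellman operator is a $\gamma$-contraction. For tabular features, $u_{s,a}=\bar Q(s,a)/\bar V(s)$ gives $\varepsilon_\phi=0$. ∎

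### A.6 Proof of Theorem 6

By Theorem 2 it suffices to verify (3).

For natural gradient ascent, let $u=\eta G^{-1}\nabla U$. Removing $V(s)$ from both expressions in (11) gives $G=\Phi^\top\Omega\Phi$ and $\nabla U=\Phi^\top\Omega b$, now with $\|b\|_\infty\le V_{\max}$. Lemma 6 gives $\|\Phi u\|_\infty\le\eta\chi V_{\max}\le1$. By the EM bound, (12) and $\eta V_{\max}\le1$,
$$U(w+u)-U(w)\ge\eta\Delta-\kappa(1)\,\eta^2V_{\max}\Delta\ge(3-e)\,\eta\,\Delta .$$

For the EM-algorithm, all the weights $p_\gamma Q$ are positive and $\Phi$ has rank $n$. Hence $\mathcal Q(\cdot,w)$ is strictly concave and tends to $-\infty$ at infinity, so the M-step is well defined. It increases $\mathcal Q(\cdot,w)$ at least as much as the step (4) with $\alpha=r=1$. The EM bound and the second inequality in (5) now give (3). ∎

## References

- A. Agarwal, S. Kakade, J. Lee and G. Mahajan (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR* 22.
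- C. Alfano and P. Rebeschini (2022). Linear convergence for natural policy gradient with log-linear policy parametrization. Preprint.
- F. Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- A. Ben-Tal and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- J. Bolte, A. Daniilidis and A. Lewis (2011). Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* 36.
- M. Brun and X. A. Sun (2026). On the convergence of success conditioning for policy optimization. arXiv:2610.03642.
- Z. Chen, D. Šiška and L. Szpruch (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
- P. Dayan and G. Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Comput.* 9.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
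- D. Drusvyatskiy, A. Ioffe and A. Lewis (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- T. Furmston and D. Barber (2012). A unifying perspective of parametric policy search methods for Markov decision processes. *NIPS*.
- T. Furmston and G. Lever (2015). A Gauss-Newton method for Markov decision processes. arXiv:1507.08271.
- S. Kakade (2002). A natural policy gradient. *NIPS*.
- S. Khodadadian, P. Jhunjhunwala, S. Varma and S. Maguluri (2021). On the linear convergence of natural policy gradient algorithm. *IEEE CDC*.
- A. Kordabad, H. Esfahani, W. Cai and S. Gros (2022). Quasi-Newton iteration in deterministic policy gradient. arXiv:2203.13854.
- K. Kurdyka, P. Orro and S. Simon (2000). Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56.
- J. Liu, W. Li and K. Wei (2024). Elementary analysis of policy gradient methods. Preprint.
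- T. L. Loi (1998). Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári and D. Schuurmans (2023). Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*.
- J. Müller and G. Montúfar (2024). Geometry and convergence of natural policy gradient methods. *Information Geometry* 7.
- P. Nanda and Z. Chen (2026). Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671.
- B. Polyak (1963). Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.* 3.
- G. Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.
- M. Štrupl, F. Faccio, D. Ashley, R. Srivastava and J. Schmidhuber (2022). Reward-weighted regression converges to a global optimum. *AAAI*.
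- R. Sutton, D. McAllester, S. Singh and Y. Mansour (2000). Policy gradient methods for reinforcement learning with function approximation. *NIPS*.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- R. Yuan, S. Du, R. Gower, A. Lazaric and L. Xiao (2023). Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*.
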